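# Distributed Flocking to Exact α-Lattices from Every Connected Collision-free Configuration for Unicycles with a Common Compass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potential-based flocking laws aim at α-lattices, in which all neighbors are at the same distance $d$, but in general they only reach critical points of the potential. Flexible flocking responds by giving up equal spacing. This paper shows that equal spacing can be kept for any number of agents. We present a leaderless adaptive law that steers every connected, collision-free planar configuration to an exact connected α-lattice, without collision or loss of connectivity. The integrated squared spacing error is bounded by a polynomial in the number of agents, uniformly in the initial configuration. The result holds for every interaction range $d<r<2d$, whereas for $r>2d$ no connected α-lattice has more than three agents. The agents are kinematic unicycles with a common compass and clock. Spacing is measured by off-axle sensors through the gradient of a field whose Hessian has a bounded inverse. The law is discontinuous and does not prescribe the shape of the lattice, which may be a chain.

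## I. Introduction

Flocking is a basic coordination task for teams of mobile robots and sensors. Reynolds [1] described it by three local rules: cohesion, separation and velocity alignment. Olfati-Saber [2] made the first two precise through the *α-lattice*, in which any two agents within the interaction range $r$ are at a prescribed distance $d$.

Most flocking laws descend a sum of pair potentials [2], [3], with barriers and link management added to prevent fragmentation [4], [5]. The energy argument behind them gives convergence to critical points; see [6] for a recent instance. At such a point, stretched and compressed pairs can balance each other, so the limit need not be a lattice. Convergence to the prescribed distances is known near rigid formations and rigid lattices [7], [8], and for a fixed tree of distance constraints [9]. These results do not produce an α-lattice from a general configuration.

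Li and Jayawardhana [10] identified equal spacing as an obstacle to scalability. They proposed an adaptive spacing policy, in which an integrator of the spacing error alters the desired distance of each edge. Jardine and Givigi [11] also adapt the desired distances, by negotiation.

We borrow the error integrator and the common North-East frame of [10], but keep the desired distance fixed. In our law, a pair that has accumulated enough error starts to *attract along North and repel along East*. Persistent stress is then confined to East-West lines, where a local exchange of links removes it. The closest mechanism we know is the line formation of Castenow et al. [12], where robots with square viewing ranges collapse onto a line along a shared axis and then spread out, in discrete rounds. Here the range is circular, the motion is continuous, and the flattening force of a pair vanishes with its spacing error. Our estimate of the North motion is a form of the cut-balance argument of Hendrickx and Tsitsiklis [13].

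A further difficulty is safety, because the switched law is not a gradient flow. We combine a link barrier, as in [4], with an anisotropic collision barrier. Links are exchanged by a test based on the Gabriel graph [14]. Other distributed rules for changing links are given in [5], [15].

The contributions are the following.

1. For $d<r<2d$ and the agent model of Section II, we prove convergence to an exact connected α-lattice from every connected, collision-free configuration. Connectivity is preserved, collisions are avoided, and the error obeys a polynomial bound. No parameter depends on the number of agents. To our knowledge, this is the first global guarantee of this kind for a local flocking law.
2. Infinitesimally rigid lattices with no pair at distance exactly $r$ remain locally exponentially stable, so the law does not flatten a flock that is already close to one.
3. The upper limit $2d$ cannot be increased, and both the release of links and some breaking of symmetry are necessary.

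Section II states the problem. Section III gives the design and the global result. Section IV treats rigid lattices, Section V gives the limiting examples, and Section VI concludes.

## II. Preliminaries

We consider $N\ge2$ unicycles
$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=\omega_i$$
in a $C^2$ scalar field $J$ on $\mathbb R^2$. Agent $i$ carries a sensor at $q_i=(x_i,y_i)+h(\cos\theta_i,\sin\theta_i)$, with $h>0$. It measures $X_i=\nabla J(q_i)$ and $\nabla^2J(q_i)$ in a frame whose orientation is common to all agents. The agents also share a clock.

We assume that $\nabla^2J$ is invertible with uniformly bounded inverse. By Hadamard's global inverse theorem, $\nabla J$ is then a diffeomorphism of the plane. The usual off-axle feedback [16]
$$\begin{bmatrix}v_i\\ h\omega_i\end{bmatrix}=\begin{bmatrix}\cos\theta_i&\sin\theta_i\\-\sin\theta_i&\cos\theta_i\end{bmatrix}\big(\nabla^2J(q_i)\big)^{-1}u_i \tag{1}$$
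gives $\dot X_i=u_i$, and it remains to design $u_i$.

Write $X_i=(\xi_i,\eta_i)$ for the East and North components, and put $\xi_{ij}=\xi_i-\xi_j$ and $\eta_{ij}=\eta_i-\eta_j$. Symbols without an agent index denote stacked vectors, $\sum_{ij}$ runs over unordered pairs, and $z_+=\max\{z,0\}$.

### A. Communication Topology

Following [10], the spacing of a pair is $\mu_{ij}=\|X_i-X_j\|$. For $J(q)=\|q\|^2/2$ it is the physical distance between the sensors. A *collision* means $\mu_{ij}=0$. Two agents are *neighbors* if $\mu_{ij}<r$, and only neighbors communicate. The resulting undirected graph is $\mathcal G(t)$.

### B. Exact Flocking Cohesion

A configuration is an *α-lattice* if $\mu_{ij}=d$ for all neighbors. It is *connected* if its graph is connected. We choose units so that $d=1$, and define the spacing error
$$e_{ij}=a(\mu_{ij}),\qquad a(\mu)=(\mu-1)(r-\mu)_+ . \tag{2}$$
All errors vanish exactly on the α-lattices. For $1<r<2$,
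$$\tfrac{r-1}{2}\operatorname{dist}\big(\mu,\{1\}\cup[r,\infty)\big)\le|a(\mu)|\le2 . \tag{3}$$

### C. Problem Formulation

**Exact Flocking Problem with Dynamic Graph:** Design a distributed law $u_i$, independent of $N$, with the following properties whenever $X(0)$ is collision-free and $\mathcal G(0)$ is connected.

1. **Connectivity Preservation:** $\mathcal G(t)$ is connected for all $t\ge0$.
2. **Inter-agent Collision Avoidance:** $\mu_{ij}(t)>0$ for all $i\ne j$ and $t\ge0$.
3. **Lattice Formation:** the velocities $\dot X_i$ align, and in the moving frame $X(t)$ converges to a connected α-lattice.

## III. Adaptation and Control Design for Dynamic Graph

Throughout Sections III and IV, $1<r<2$.

### A. Adaptive Interaction Policy

Fix a threshold $\Gamma>0$. Each agent integrates its spacing errors:
$$\dot s_i=\sum_{j\neq i}|e_{ij}|,\qquad s_i(0)=0. \tag{4}$$
A pair is *nominal* while $\min\{s_i,s_j\}<\Gamma$, and *switched* afterwards. Its gain is
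$$M_{ij}=\begin{cases}e_{ij}I&\text{if the pair is nominal},\\ |e_{ij}|\operatorname{diag}(-1,1)&\text{if the pair is switched}.\end{cases} \tag{5}$$

### B. Link Exchange Policy

The agents protect a set $\mathcal L(t)$ of pairs, called *links*. Initially $\mathcal L$ is the edge set of $\mathcal G(0)$. A link is *stretched* if $\mu_{ij}>1$. An agent $k\notin\{i,j\}$ is a *relay* for a stretched link $\{i,j\}$ if
$$\mu_{ik}^2+\mu_{kj}^2\le\mu_{ij}^2,\qquad \min\{\mu_{ik},\mu_{kj}\}\le1 . \tag{6}$$

Fix $\tau>0$. At each time $t_n=n\tau$, $n\ge1$, every stretched link that has a relay selects one, say $k$, and is replaced by $\{i,k\}$ and $\{k,j\}$. The new link set is the union of these pairs and the links that were not replaced.

A relay is a neighbor of both endpoints, so the rule is local. Every old link becomes a path of new links, so $\mathcal L$ remains connected even under simultaneous exchanges.

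### C. Exact Flocking Cohesion with the Adaptive Policy

Define the barrier gains
$$b(\mu)=\frac{2(\mu-1)_+}{(r-\mu)^2},\qquad c(g)=(g^{-2}-16)_+ .$$
Put $b_{ij}=b(\mu_{ij})$ for links and $b_{ij}=0$ for other pairs. Put $c_{ij}=c(g_{ij})$, where
$$g_{ij}=|\xi_{ij}|+\eta_{ij}^2 .$$
If $c_{ij}>0$, then $\mu_{ij}^2\le g_{ij}<1/4$. The control law is
$$u_i=w_i+\sum_{j\ne i}\Big[(M_{ij}+b_{ij}I)(X_j-X_i)+\sigma_{ij}c_{ij}\mathbf e_1\Big], \tag{7}$$
$$\dot w_i=\sum_{j:\{i,j\}\in\mathcal L}(w_j-w_i), \tag{8}$$
where $\mathbf e_1=(1,0)$ and $\sigma_{ij}=\operatorname{sgn}\xi_{ij}$. The state $w_i$ is a cruise velocity, and $w(0)=0$ gives a stationary flock. Only neighbors contribute to (7). They exchange $X_i$, $w_i$, one bit indicating $s_i\ge\Gamma$, and notices of link changes.

A *solution* is a locally absolutely continuous trajectory that is collision-free, has all links shorter than $r$, follows the link exchange policy, and satisfies the differential equations almost everywhere. Ties in $\xi$ may be broken by any total order. Precisely, at almost every time there must be a total order $\prec$ on the agents such that $j\prec i$ implies $\xi_j\le\xi_i$ and $\sigma_{ij}=1=-\sigma_{ji}$. Breaking ties by $\eta$ is one local choice. These are Carathéodory solutions: the signs are not convexified.

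**Theorem III.1.** *Consider the agents of Section II under (1) and (4)–(8), with $1<r<2$ and $\Gamma,\tau>0$. Suppose that $X(0)$ is collision-free, $\mathcal G(0)$ is connected, and $\|w_i(0)\|\le W$ for all $i$. Let $\bar w$ be the average of the $w_i(0)$. Then a solution exists, and every solution extends to $[0,\infty)$. Every solution on $[0,\infty)$ has the following properties.*

1. *The graph $\mathcal G(t)$ is always connected, and $\inf_t\mu_{ij}(t)>0$ for all $i\neq j$. For $t\ge\tau$, $\mu_{ij}(t)\ge 1/(KN^m)$.*
2. *For all $i$, $u_i(t)\to\bar w$ and $X_i(t)-\bar wt\to X_i^*$, where $X^*$ is a connected α-lattice.*
3. *The spacing errors satisfy*
$$\int_0^\infty\sum_{ij}e_{ij}(t)^2\,dt\le KN^m. \tag{9}$$

*Here $m$ is an absolute constant, and $K$ depends only on $r,\Gamma,\tau,W$.*

By (3) and (9), the total time during which some spacing is farther than $\varepsilon$ from $\{1\}\cup[r,\infty)$ is $O(N^m/\varepsilon^2)$.

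**Proof.** The letter $P$ denotes a bound of the form $KN^m\ge1$, with $K$ and $m$ as in the statement. Its value may change from one occurrence to the next.

The consensus (8) preserves $\bar w$. We replace $X_i$ by $X_i-\bar wt$, so that $w_i$ in (7) becomes $p_i=w_i-\bar w$. The second Laplacian eigenvalue of a connected graph is at least $2(1-\cos(\pi/N))\ge N^{-2}$ [17]. Hence
$$\|p(t)\|\le\sqrt N\,We^{-t/N^2}. \tag{10}$$
Since $\dot\xi_{ij}=0$ almost everywhere on $\{\xi_{ij}=0\}$, we have $\frac{d}{dt}|\xi_{ij}|=\sigma_{ij}\dot\xi_{ij}$ almost everywhere, however ties are broken.

*Step 1: Safety margins.* Let
$$F_i=\sum_{j\ne i}\big[b_{ij}(X_j-X_i)+\sigma_{ij}c_{ij}\mathbf e_1\big]$$
be the barrier part of the velocity. By (3) and (10), $\|\dot X-F\|\le P$. Let $\Lambda$ be the largest of all the $b_{ij}$ and $c_{ij}$. We first show that the barriers cannot cancel each other:
$$\Lambda\le P(1+\|F\|). \tag{11}$$

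When $F_k$ is summed over a set $S$ of agents, the internal pairs cancel. If $S=\{k:\eta_k\le\text{const}\}$, the North component gives
$$\sum_{k\in S,\,l\notin S}b_{kl}|\eta_{kl}|\le\sqrt N\|F\|. \tag{12}$$
If $S$ is an initial segment of $\prec$, the East component gives
$$\Big|\sum_{k\in S,\,l\notin S}\big(b_{kl}|\xi_{kl}|-c_{kl}\big)\Big|\le\sqrt N\|F\|. \tag{13}$$

A stretched link $\{i,j\}$ has $|\eta_{ij}|>1/2$ or $|\xi_{ij}|>1/2$. In the first case, (12) gives $b_{ij}\le2\sqrt N\|F\|$. In the second case, some open interval of length at least $1/(2N)$ between $\xi_i$ and $\xi_j$ contains no $\xi_k$. Every pair that crosses this interval has $c_{kl}\le4N^2$, so (13) gives $b_{ij}\le2\sqrt N\|F\|+8N^4$. With all the $b_{kl}$ bounded in this way, (13) for a segment that separates $i$ from $j$ bounds $c_{ij}$. This proves (11).

Now set
$$H=\sum_{\{i,j\}\in\mathcal L}B(\mu_{ij})+\sum_{ij}C(g_{ij}),$$
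where $B(\mu)=\int_0^\mu zb(z)\,dz$ and $C(g)=\int_g^\infty c(z)\,dz$. Between link updates,
$$\dot H=-\langle F,\dot X\rangle-2\sum_{ij}c_{ij}\eta_{ij}\dot\eta_{ij}.$$
From $\eta_{ij}^2\le g_{ij}$ and $c_{ij}\le g_{ij}^{-2}$ we get $c_{ij}|\eta_{ij}|\le c_{ij}^{3/4}$. By (11) and Young's inequality,
$$\dot H\le-\|F\|^2+P(1+\|F\|)^{7/4}\le-\tfrac12\|F\|^2+P .$$
Monotonicity of $b$ and $c$ gives $B\le2b$ and $C\le c$, so $H\le P(1+\|F\|)$. Therefore $\dot H\le P_0-H^2/P_0$ for a fixed bound $P_0$ of the same form as $P$.

A link update does not increase $H$. Indeed, by (6), one of the two replacing links has $B=0$, and the other is shorter than the replaced link. Comparison now yields
$$H(t)\le\max\{H(0),P_0\},\qquad H(t)\le P_0(1+1/t). \tag{14}$$

Direct integration gives $C(g)\ge 1/g-8$ and $B(\mu)\ge(r-1)/(r-\mu)-2$. Also, $g_{ij}\le2\mu_{ij}$ when $\mu_{ij}\le1$. The first bound in (14) therefore keeps all spacings away from $0$, all link lengths away from $r$, and all velocities bounded. The second provides a number $\delta$, independent of the solution, with $1/P\le\delta\le2-r$, such that for $t\ge\tau$
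$$\mu_{ij}\ge\delta\ \text{ for all pairs},\qquad \mu_{ij}\le r-\delta\ \text{ for links},\qquad \Lambda+\|\dot X\|\le P. \tag{15}$$

*Step 2: Existence.* We follow the argument of [18]. Only finitely many link updates and switches occur in bounded time. Between them, the closed loop reads $\dot X=A(t,X)+G$, with $A$ continuous and $G_i=\sum_j\sigma_{ij}c_{ij}\mathbf e_1$.

On a short interval, take Euler polygons $X^k$ with step tending to zero, freezing $A$, $\sigma$ and $c$ at the start of each step. They are uniformly Lipschitz. Along a subsequence, $X^k\to X$ uniformly and $\sigma^k_{ij}\rightharpoonup\bar\sigma_{ij}$ weakly in $L^2$. Hence $G^k\rightharpoonup G$, where $G$ is formed with $\bar\sigma$, and $\dot X=A+G$.

We have $\bar\sigma_{ij}=\operatorname{sgn}\xi_{ij}$ wherever $\xi_{ij}\ne0$. Convexity of the absolute value gives $\sigma_{ij}^k\dot\xi^k_{ij}\le\frac d{dt}|\xi_{ij}^k|$ on each step. Consequently
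$$\limsup_k\int\langle G^k,\dot X^k\rangle\le\sum_{ij}\int c_{ij}\frac d{dt}|\xi_{ij}|=\int\langle G,\dot X\rangle .$$
Since $\dot X^k-G^k\to A$ uniformly, it follows that $\limsup_k\|G^k\|_{L^2}\le\|G\|_{L^2}$. Thus $G^k\to G$ strongly, and almost everywhere along a subsequence. At each such time, one total order occurs for infinitely many $k$. This order is compatible with $\xi(t)$ and produces $G(t)$, so $X$ is a local solution.

By Step 1, every solution can be continued to $[0,\infty)$. Since $\mathcal L(t)$ is connected and contained in $\mathcal G(t)$, statement 1) follows.

*Step 3: Finite dissipation.* By (4), the integral of $|e_{ij}|$ over the time during which the pair is nominal is at most $\Gamma$. The North dynamics can therefore be written as
$$\dot\eta_i=\sum_{j\ne i}\gamma_{ij}(\eta_j-\eta_i)+\zeta_i,\qquad\int_0^\infty\sum_i|\zeta_i|\,dt\le P,$$
where $\gamma_{ij}=b_{ij}+|e_{ij}|$ for switched pairs and $\gamma_{ij}=b_{ij}$ for nominal pairs.

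Let $Q=\sum_{ij}|\eta_{ij}|$ and $\nu_i=\sum_j\operatorname{sgn}\eta_{ij}$, here with $\operatorname{sgn}0=0$. If $\eta_i>\eta_j$, then $\nu_i-\nu_j\ge2$. Hence, almost everywhere,
$$\dot Q=\sum_i\nu_i\dot\eta_i\le-2\sum_{ij}\gamma_{ij}|\eta_{ij}|+N\sum_i|\zeta_i| .$$
Connectivity gives $Q(0)\le N^3$, and so
$$\int_0^\infty\sum_{ij}\gamma_{ij}|\eta_{ij}|\,dt\le P,\qquad\int_0^\infty\|\dot\eta\|\,dt\le P. \tag{16}$$

For the East dynamics, put $V=H+\sum_{ij}U_{ij}$, where
$$U_{ij}=\begin{cases}-\int_{\mu_{ij}}^\infty za(z)\,dz&\text{if the pair is nominal},\\[2pt] \int_{\mu_{ij}}^\infty z|a(z)|\,dz&\text{if the pair is switched}.\end{cases}$$
We have $|U_{ij}|\le4$, and each pair switches at most once. Apart from $p$, the East velocity is $-\partial V/\partial\xi$, with $\sigma_{ij}$ as the derivative of $|\xi_{ij}|$. By (15), $\|\partial V/\partial\eta\|\le P$ for $t\geq\tau$. Thus, between jumps,
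$$\dot V\le-\tfrac12\|\dot\xi\|^2+\tfrac12\|p\|^2+P\|\dot\eta\| .$$
Let $\Delta_n\ge0$ be the drop of $H$ at $t_n$. Integrating, and using (10) and (14)–(16), we obtain
$$\int_\tau^\infty\|\dot X\|^2dt+\sum_{n\ge2}\Delta_n\le P. \tag{17}$$

*Step 4: Bounding the errors by cuts.* Fix a time $t\ge\tau$ at which the differential equations hold. Let $f_{ij}=-f_{ji}$ be the East component of the bracket in (7). For a stretched link, $2e_{ij}\le b_{ij}\le2e_{ij}/\delta^3$. If $c_{ij}>0$, then $|e_{ij}|\ge1/4$. Hence, for every pair,
$$b_{ij}+c_{ij}+|f_{ij}|\le P|e_{ij}|. \tag{18}$$

Call a pair *level* if it is switched and $|\eta_{ij}|\le\delta/(10N)$. A *row* is a connected component of the graph of level pairs. By (15), two distinct members of a row satisfy
$$|\eta_{ij}|\le0.1\delta,\qquad|\xi_{ij}|\ge0.9\delta. \tag{19}$$
Because $\delta\le2-r$, they also satisfy
$$|\xi_{ij}|<r/2\ \Longrightarrow\ \mu_{ij}<1-0.4\delta. \tag{20}$$

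Order each row from West to East, and call two consecutive members a *gap*. A stretched link is *spanning* if its endpoints lie in one row and are not consecutive. A pair is *regular* if it is level and is not a spanning link. Define
$$\rho=\sum_{\text{pairs not level}}|e_{ij}|,\qquad R=\sum_{\text{spanning links}}e_{ij},\qquad Z=\|\dot\xi\|+\|p\|+\rho+R .$$
We claim that
$$|e_{ij}|\le PZ\quad\text{for every pair}. \tag{21}$$
This is immediate for pairs that are not regular.

Take a gap $\{k,l\}$ with $k$ West of $l$. Let $S$ consist of $k$ and the members of its row West of $k$, and sum $\dot\xi_i$ over $S$. Internal pairs cancel, and by (18) the pairs that are not regular contribute at most $P(\rho+R)$. Hence
$$\Big|\sum_{\substack{i\in S,\ j\notin S\\ \{i,j\}\text{ regular}}}f_{ij}\Big|\le PZ. \tag{22}$$
Every pair in this sum lies in the row and crosses the gap. The only one that can be a stretched link is $\{k,l\}$ itself. All the others repel:
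$$f_{ij}=-|e_{ij}||\xi_{ij}|-c_{ij}\le-0.9\delta|e_{ij}| .$$
The same holds for $\{k,l\}$ if it is regular and not a stretched link. So if a gap is not a stretched link, every regular pair that crosses it satisfies (21).

Now let $\{i,j\}$ be a regular pair with $e_{ij}\ne0$ and $i$ West of $j$.

- Case 1: $\{i,j\}$ is not a stretched link. If it is a gap, the preceding observation applies to that gap. Otherwise it crosses at least two gaps whose total width is less than $r$. By (20), one of them has length less than $1$, and the observation applies to that gap.
- Case 2: $\{i,j\}$ is a stretched link. Then it is a gap, and $f_{ij}=(b_{ij}-e_{ij})|\xi_{ij}|\ge0.9\delta e_{ij}$. By Case 1 and (18), all other terms in (22) for this gap are bounded by $PZ$. Hence $e_{ij}\le PZ$.

This proves (21).

*Step 5: The integral bound.* It suffices to show that $\int_\tau^\infty Z^2dt\le P$. The terms $\dot\xi$ and $p$ are covered by (17) and (10). A pair that is not level is either nominal or satisfies $|e_{ij}|\le(10N/\delta)\gamma_{ij}|\eta_{ij}|$. So (4) and (16) give $\int_\tau^\infty\rho\,dt\le P$. Since $\rho\le N^2$, also $\int_\tau^\infty\rho^2dt\le P$.

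To treat $R$, suppose first that a link $\{i,j\}$ is replaced at $t_n$, $n\ge2$, using a relay $k$ with, say, $\mu_{ik}\le1$. Write $\mu_{ij}=1+z$, with $0<z<1$. By (6) and (15), $\mu_{ij}-\mu_{kj}\ge\delta^2/4$, so $(\mu_{kj}-1)_+\le z(1-\delta^2/4)$. Since $B'(\mu)\ge2(\mu-1)_+$,
$$\Delta_n\ge B(\mu_{ij})-B(\mu_{kj})\ge\frac{\delta^2}{4}\big(\mu_{ij}(t_n)-1\big)^2. \tag{23}$$

Next put $\ell_n=\int_{t_{n-1}}^{t_n}\sum_i\|\dot X_i\|\,dt$. By (17) and the Cauchy–Schwarz inequality, $\sum_{n\ge2}\ell_n^2\le P$. Let $\{i,j\}$ be spanning at a time $t\in[t_{n-1},t_n)$, and let $k$ lie between $i$ and $j$ in their row. By (19) and (20), at time $t$,
$$\langle X_i-X_k,X_j-X_k\rangle\le-0.8\delta^2,\qquad\min\{\mu_{ik},\mu_{kj}\}<1-0.4\delta .$$
Both vectors are shorter than $2$, and each relative position changes by at most $\ell_n$ between $t$ and $t_n$.

Suppose that $\ell_n\le\min\{\delta^2/10,\ e_{ij}(t)/2\}$. Since $\mu_{ij}(t)-1\ge e_{ij}(t)$, we get $\mu_{ij}(t_n)-1\ge e_{ij}(t)/2$. At $t_n$ the inner product is still negative and the smaller length is still below $1$. So the link has a relay and is replaced, and (23) gives $e_{ij}(t)^2\le16\Delta_n/\delta^2$.

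Otherwise $e_{ij}(t)\le10\ell_n/\delta^2$, because $e_{ij}(t)\le1$. Combining the two cases,
$$R(t)^2\le P(\Delta_n+\ell_n^2)\quad\text{on }[t_{n-1},t_n).$$
Summing over $n\geq 2$ gives $\int_\tau^\infty R^2dt\le P$. Together with (21), and with $|e_{ij}|\le2$ on $[0,\tau]$, this proves statement 3).

*Step 6: Convergence to a single lattice.* By (15), the errors are Lipschitz on $[\tau,\infty)$, so (9) implies $e_{ij}\to0$. Thus $\liminf\mu_{ij}\ge1$ for every pair, and by (15) the link lengths tend to $1$. From some time on, all $c_{ij}$ vanish, (6) cannot hold, and no pair switches. In particular, $\mathcal L$ is eventually constant.

Let $\mathcal A$ be the set of pairs with $\int_0^\infty|e_{ij}|\,dt=\infty$, and suppose that it is nonempty. These pairs are eventually switched. By (16), each $\eta_i$ converges, and $\eta_{ij}\to0$ for every pair in $\mathcal A$.

Within a connected component of $\mathcal A$, we therefore have $\liminf|\xi_{ij}|\ge1$, and the West-East order is eventually fixed. Nonconsecutive members satisfy $\liminf\mu_{ij}\ge2>r$, so they do not form a pair in $\mathcal A$. Hence $\mathcal A$ is a disjoint union of paths.

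Orient these paths eastward, and let $D$ be their incidence matrix, so that $D^\top D$ is positive definite. Let $z=D^\top\xi$ be the vector of widths. It is bounded, and its entries eventually exceed $1/2$. Let $f$ collect the forces $f_{ij}$ on the western ends. By (10) and (18), for all $t$ beyond some $T$,
$$\dot z=-D^\top Df+\chi,\qquad\int_T^\infty\|\chi\|\,dt<\infty. \tag{24}$$
It follows that $\int_T^tf$ is bounded in $t$. A pair in $\mathcal A$ that is not a link eventually has $f_{ij}\le-|e_{ij}|/2$, which contradicts this. So $\mathcal A$ consists of links.

On these links $f_{ij}=\beta(\mu_{ij})z_{ij}$, where $\beta=b-|a|$. Near $\mu=1$, the quotient $\beta(\mu)/(\mu-1)$ lies between two positive constants. Hence
$$Y=\sum_{\{i,j\}\in\mathcal A}\int_1^{\mu_{ij}}\mu\,\beta(\mu)\,d\mu$$
is eventually comparable to both $\|f\|^2$ and $\sum_{\mathcal A}e_{ij}^2$. By (24), there are $k_1,k_2>0$ such that, for large $t$,
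$$\dot Y=f^\top\dot z+\sum_{\mathcal A}\beta(\mu_{ij})\eta_{ij}\dot\eta_{ij}\le-k_1Y+k_2\sqrt Y\,\big(\|\chi\|+\|\dot\eta\|\big).$$
Divide by $\sqrt{Y+\epsilon}$, integrate, and let $\epsilon\downarrow0$. This shows that $\sqrt Y$ is integrable, contrary to the definition of $\mathcal A$.

Thus every error is integrable. By (10) and (18), $\dot X$ is integrable and tends to zero, so $X$ converges to some $X^*$. All errors vanish at $X^*$, and the final links have length $1$ and connect all agents. This proves statement 2). ∎

## IV. Application to Rigid Lattices

Until the first pair switches, the nominal and link terms of (7) form an ordinary gradient flocking law. We show that no pair ever switches near a rigid lattice. The argument is the standard one for rigid formations [7].

A configuration is *infinitesimally rigid* if the only velocities that preserve its edge lengths to first order are those of translations and rotations. For $r<\sqrt3$, every hexagonal patch of the unit triangular lattice satisfies the hypotheses below.

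**Theorem IV.1.** *Let $X^*$ be an infinitesimally rigid connected α-lattice with no pair at distance exactly $r$. In the setting of Theorem III.1, suppose that all $w_i(0)$ are equal and that $X(0)$ is sufficiently close to $X^*$. Then no pair switches, no link is exchanged, and in the moving frame $X(t)$ converges exponentially to a congruent copy of $X^*$.*

**Proof.** Let $\mathcal O$ be the manifold of translated and rotated copies of $X^*$. For $X$ near $\mathcal O$, let $y$ be $X$ minus its nearest point in $\mathcal O$.

If $\|y\|$ is small, the neighbor pairs are the edges of $X^*$, all $c_{ij}$ vanish, and (6) cannot hold. These edges are the initial links. While all pairs are nominal,
$$\dot X=-\sum_{\{i,j\}\in\mathcal L}\mu_{ij}\,(a+b)(\mu_{ij})\,\nabla\mu_{ij}.$$
Near $\mu=1$, the quotient $(a+b)(\mu)/(\mu-1)$ lies between two positive constants. Taylor's formula gives $\langle\nabla\mu_{ij},y\rangle=\mu_{ij}-1+O(\|y\|^2)$. Since $y$ is normal to $\mathcal O$, infinitesimal rigidity gives $\sum_{\mathcal L}(\mu_{ij}-1)^2\ge k\|y\|^2$ for some $k>0$. Hence, for small $\|y\|$,
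$$\frac12\frac d{dt}\|y\|^2=\langle y,\dot X\rangle\le-k'\|y\|^2,\qquad k'>0 .$$
Up to the first switch, we thus have $s_i(t)=O(\|y(0)\|)$ uniformly in $t$. This is less than $\Gamma$ when $\|y(0)\|$ is small, so no switch occurs. Finally, $\|\dot X\|=O(\|y\|)$ decays exponentially, and $X$ converges to a point of $\mathcal O$. ∎

## V. Limiting Examples

The following examples explain the range condition, the link exchange and the role of the compass.

**Lemma V.1.** *If $r>2$, a connected α-lattice has at most three agents. If $2\sin75^\circ<r<2$, its graph is a path or a cycle.*

**Proof.** For $r>2$, two neighbors of an agent are themselves neighbors. The graph is then complete, and at most three points of the plane are mutually equidistant.

In the second range, two edges at a vertex make an angle that equals $60^\circ$ or exceeds $150^\circ$. Among three edges at a vertex, two make an angle of at most $120^\circ$, hence of $60^\circ$. The third is within $150^\circ$ of one of them. It is therefore at $60^\circ$ from that edge and at $120^\circ$ from the other, which is impossible. So all degrees are at most two. ∎

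Thus no law can guarantee a triangular lattice over the whole range covered by Theorem III.1.

**Lemma V.2.** *If all pairs remain neighbors and $\liminf_{t\to\infty}\mu_{ij}\ge\underline d>0$ for all $i\neq j$, then $N\le(1+2r/\underline d)^2$.*

**Proof.** Let $0<\epsilon<\underline d$. For large $t$, the discs of radius $(\underline d-\epsilon)/2$ around the agents are disjoint and lie in a disc of radius $r+\underline d/2$. Compare areas and let $\epsilon\downarrow0$. ∎

In [10], the desired spacings are bounded below by $d_{\rm nom}e^{-\lambda}$, and the dynamic-graph analysis asserts that every edge is retained while every spacing error tends to zero. For a complete initial graph and fixed $\lambda$, Lemma V.2 shows that this cannot hold for all $N$. Bounded flexibility therefore does not remove the need to release links.

**Lemma V.3.** *Let $r<2$ and $N\ge14$. Consider a law for $\dot X_i=u_i$ whose trajectories are uniquely determined by $X(0)$ and commute with rotations of the plane and permutations of the agents. Such a law does not solve the Exact Flocking Problem.*

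**Proof.** Place one agent at the origin and the others on a regular polygon of radius less than $r$ around it. By symmetry and uniqueness, the configuration keeps this form. While it is connected, the radius is less than $r$. Consecutive agents on the polygon are then closer than $4\sin(\pi/13)<0.96$, so no α-lattice is approached. ∎

## VI. Conclusion

For kinematic agents with a common compass and clock, and for $d<r<2d$, a local law reaches an exact connected α-lattice from every connected, collision-free configuration, with a polynomial error bound. It adapts the direction of the interaction and the set of protected links while leaving the desired spacing fixed.

The exponent $m$ has not been optimized, the boundary case $r=2d$ is not covered, and the guaranteed clearance during the transient decreases with $N$. Away from rigid lattices, the limit may be elongated or even a chain. It remains open whether a law of this kind can guarantee a compact triangular lattice for $r<\sqrt3\,d$, and whether the result extends to agents with inertia.
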